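# Differentiating the Zero-Nugget Limit: An Implicit Function Theorem Without a Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end training requires derivatives of the solutions of linear systems and of inner optimisation problems. The implicit function theorem supplies these derivatives, but its bounds carry no information when the Hessian is numerically singular. We prove an implicit function theorem in which invertibility is replaced by the source condition of regularisation theory. Suppose the minimisers of a smooth objective satisfy $x_\theta=H_\theta^\nu w_\theta$, where $H_\theta$ is the Hessian, $\nu>1/2$, and $w_\theta$ is merely bounded (by a small constant, if the objective is not convex). Then $x_\theta$ has $2\nu$ derivatives in $\theta$, in the Hölder–Zygmund sense. The rank of $H_\theta$ may change with $\theta$, and the constants depend on neither dimension nor condition number. Both the exponent and the threshold are sharp. The proof uses Richardson extrapolation in the nugget, and shows that each derivative costs half an order of extrapolation. For linear systems solved at precision $\epsilon$, we deduce that the minimax error of the derivative has order $\epsilon^{(\nu-1/2)/(\nu+1)}$. A forward-mode rule attains this error without knowledge of $\nu$, and no reverse-mode rule can.

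## 1 Introduction

Let $A_\theta x_\theta=b_\theta$ be a symmetric positive definite system that depends smoothly on $\theta\in\mathbb R^p$, and suppose that $A_\theta$ has eigenvalues far below machine precision. The usual remedy is to add a *nugget* $\sigma>0$ and compute
$$z_\sigma:=(A_\theta+\sigma I)^{-1}b_\theta .$$
Hegde, Cockayne and Oates (2026) proposed extrapolating several such solutions to $\sigma=0$. Their package, `autonugget`, aims to be accurate, free of tuning, and differentiable in $\theta$. However, their error bound for $n$ nuggets contains the factor $\lambda_{\min}(A_\theta)^{-(n+1)}$, and derivatives are assessed only by experiment. This leaves three questions.

1. **Existence.** The standard bound on $\nabla_\theta x_\theta$ grows with the condition number. Does the zero-nugget limit have a derivative of moderate size, and do the derivatives of its approximations converge to it?
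2. **Accuracy.** How well can that derivative be computed in finite precision?
3. **Tuning.** Can the best accuracy be reached by a solver that is both tuning-free and differentiable?

Our main result, Theorem 1, answers the first question for general smooth minimisation problems. The assumption that makes extrapolation converge at each fixed $\theta$ turns out to force smoothness in $\theta$. The reason is positivity. A non-negative Hessian cannot pass through zero linearly, so the regularised problem varies on the scale $\sqrt\sigma$, which is much longer than the scale $\sigma$ suggested by its condition number.

Theorems 2–4 answer the three questions for linear systems. Section 3 shows that the derivative rule in `autonugget` can have relative error close to one, and gives a replacement. Section 4 establishes sharpness.

### 1.1 Related Work

**Machine Learning.** The standard analysis of implicit differentiation assumes a strongly convex inner problem (Ghadimi and Wang, 2018). Singular Hessians have been treated under Morse–Bott or Polyak–Łojasiewicz conditions (Arbel and Mairal, 2022; Kwon et al., 2024; Chen et al., 2024; Masiha et al., 2026). These conditions keep the non-zero eigenvalues away from zero, and the resulting constants deteriorate as the gap closes. For example, Chen et al. bound the Lipschitz constant of the hypergradient by the cube of a condition number. They also discuss why convexity alone does not even give continuity. Wu et al. (2026) instead assume uniform convexity. We need no gap, constant rank or growth condition. On the other hand, we consider the minimiser of least norm, whereas several of these works let the outer loss choose the minimiser. For the practice of differentiating linear solvers, see Hovland and Hückelheim (2024) and Roy et al. (2025).

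**Numerical Analysis.** Golub and Pereyra (1973) differentiated the pseudo-inverse under a constant-rank assumption. Theorems of Nash–Moser type permit unbounded inverses, but require tame estimates for them (Hamilton, 1982). Source conditions are the classical route to convergence rates for a *fixed* problem (Engl et al., 1996; Tautenhahn, 2002), with a smallness requirement for general nonlinear equations (Engl et al., 1989). Extrapolation in the nugget goes back to Groetsch and King (1979), and our nonlinear estimator is a regularised Newton scheme of the kind studied by Bakushinsky and Kokurin (2004).

We also borrow the inequalities for non-negative functions of Glaeser (1963) and Fefferman and Phong (1978), the iteration over scales familiar from elliptic regularity, and the selection principle of Lepskii (1990). We know of no earlier result that derives differentiability in a parameter from a source condition.

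## 2 Methodology

Section 2.1 defines the estimator, which is analysed in exact arithmetic in Section 2.2 and in finite precision in Section 2.3. The choice of nugget is the subject of Section 2.4.

**Notation.** Let $\mathcal X$ be a real Hilbert space, such as $\mathbb R^d$. Its norm and the induced operator norms are written $\|\cdot\|$. Let $\gamma=k+\alpha$, with $k\ge0$ an integer and $\alpha\in(0,1]$. The Hölder–Zygmund norm of $u:\mathbb R^p\to\mathcal X$ is
$$\|u\|_{\mathcal C^\gamma}:=\max_{j\le k}\sup_\theta\|D^ju(\theta)\|+\sup_{\theta,\;t\ne0}\frac{\|D^ku(\theta+t)-2D^ku(\theta)+D^ku(\theta-t)\|}{\|t\|^\alpha}.$$
For non-integer $\gamma$ it is equivalent to the usual Hölder norm.

Let $f:\mathcal X\times\mathbb R^p\to\mathbb R$ be smooth, and put $F:=\nabla_xf$ and $H:=\nabla_x^2f$. We make two assumptions.

* **(A1)** For each $j\ge0$, the joint derivative satisfies $\|D^jF\|\le B_j$ on $\{\|x\|\le3\}\times\mathbb R^p$.
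* **(A2)** For each $\theta$, the minimum of $f(\cdot,\theta)$ over $\{\|x\|\le3\}$ is attained at a point $x_\theta$ with $\|x_\theta\|\le1$ and
$$x_\theta=H_\theta^\nu w_\theta,\qquad \|w_\theta\|\le K,\qquad H_\theta:=H(x_\theta,\theta).$$

Neither $x_\theta$ nor $w_\theta$ is assumed continuous. Constants $C$ depend only on $\nu$, $K$, the $B_j$, the number $n$ of nuggets and the order of differentiation. Local versions of our results follow by composing with a smooth map from $\mathbb R^p$ into a ball. A *linear system* is the case $f=\frac12\langle x,A_\theta x\rangle-\langle b_\theta,x\rangle$ with $A_\theta\succeq0$.

### 2.1 Extrapolation Estimator

Take the nuggets $\sigma_j=2^j\sigma$, for $0\le j<n$, and the Richardson weights $c_j=\prod_{i\ne j}2^i/(2^i-2^j)$, which sum to one. Define
$$g_\sigma(\lambda):=\sum_{j=0}^{n-1}\frac{c_j}{\lambda+\sigma_j},\qquad r_\sigma(\lambda):=1-\lambda g_\sigma(\lambda)=\prod_{j=0}^{n-1}\frac{\sigma_j}{\lambda+\sigma_j}.\tag{1}$$
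The last equality follows from partial fractions.

**Definition 1 (Extrapolation estimator).** With $F$ and $H$ evaluated at $(y,\theta)$, let
$$\Phi_\sigma(y,\theta):=g_\sigma(H)(Hy-F)=y-\sum_jc_j(H+\sigma_jI)^{-1}(F+\sigma_jy).\tag{2}$$
An *extrapolation estimator* is a fixed point $y_\sigma(\theta)$ of $\Phi_\sigma(\cdot,\theta)$.

Thus $\Phi_\sigma$ is a Newton step whose linear system is solved by extrapolation. For a linear system, $y_\sigma=\sum_jc_jz_{\sigma_j}$ is the estimator of Hegde et al.

### 2.2 Analysis in Exact Arithmetic

The main result is proved in Appendix A.2.

**Theorem 1 (Implicit function theorem).** *Assume (A1) and (A2) with $\nu>1/2$, and let $n\ge\nu+1/2$. Assume also that either*

* *$f(\cdot,\theta)$ is convex for every $\theta$, or*
* *$K\le K_0$, where $K_0>0$ depends only on $\nu,n,B_1,B_2,B_3$.*

*Then*
$$\|\theta\mapsto x_\theta\|_{\mathcal C^{2\nu}}\le C.\tag{3}$$
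*Moreover, for $0<\sigma\le1/C$ there is a smooth extrapolation estimator $y_\sigma$ such that, for all integers $0\le k<2\nu$,*
$$\sup_\theta\|D^ky_\sigma(\theta)-D^kx_\theta\|\le C\sigma^{\nu-k/2}.\tag{4}$$

The Hessian may be singular, change rank, or be a compact operator. When $\nu>1$, a smooth outer loss evaluated at $x_\theta$ has a Lipschitz gradient, with a constant that does not involve any condition number.

The theorem also covers general smooth equations $G(x_\theta,\theta)=0$. Taking $f=\frac12\|G\|^2$ gives $H_\theta=J_\theta^*J_\theta$, where $J_\theta=D_xG(x_\theta,\theta)$ need be neither injective nor surjective. If $G$ is affine in $x$ then $f$ is convex, so Moore–Penrose solutions of non-symmetric and rectangular systems are included for every $K$.

For linear systems the range of $\nu$ can be enlarged, as proved in Appendix A.3.

**Theorem 2 (Linear systems).** *For a linear system satisfying (A1) and (A2), the bounds (3) and (4) hold whenever $0<\nu\le n$ and $\sigma\le1$.*

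The proof of Theorem 2 uses the source condition only through the case $k=0$ of (4). Hence uniform convergence of the extrapolated values at any rate $\sigma^\nu$ with $\nu>1/2$ already implies convergence of their gradients.

### 2.3 Analysis in Finite Precision Arithmetic

We now consider linear systems with a scalar parameter, and use primes for derivatives. Let $\mathcal L_\nu$ be the class of positive definite families, of any dimension, such that for all $\theta$ and all $j\ge0$
$$\|A_\theta^{(j)}\|,\ \|b_\theta^{(j)}\|\le3^{j+1},\qquad\|x_\theta\|\le1,\qquad\|A_\theta^{-\nu}x_\theta\|\le1 .$$
The numerical constants only fix a normalisation. The condition number is unrestricted.

For each nugget we solve for $z_\sigma$ and then, with the same matrix, for $z_\sigma'$. We assume only that the computed vectors $\hat z_\sigma$ and $\hat z'_\sigma$ satisfy
$$\begin{aligned}\|(A+\sigma I)\hat z_\sigma-b\|&\le\epsilon(1+\|\hat z_\sigma\|),\\ \|(A+\sigma I)\hat z'_\sigma+A'\hat z_\sigma-b'\|&\le\epsilon(1+\|\hat z_\sigma\|+\|\hat z'_\sigma\|).\end{aligned}\tag{5}$$
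Here $\epsilon$ covers both the errors in the data and the backward error of the solver. Put
$$\hat y_\sigma:=\sum_jc_j\hat z_{\sigma_j},\qquad\hat y_\sigma':=\sum_jc_j\hat z'_{\sigma_j},\qquad\mathcal E_\nu:=\epsilon^{(\nu-1/2)/(\nu+1)}.$$
The next result is proved in Appendix A.4.

**Theorem 3 (Minimax error).** *Let $1/2<\nu\le n$ and let $\epsilon$ be sufficiently small.*

*(i) There is a constant $\Lambda$, depending only on $n$, such that on $\mathcal L_\nu$, for $2\epsilon\le\sigma\le2^{-n}$,*
$$\|\hat y_\sigma-x\|\le C\sigma^\nu+\Lambda\epsilon\sigma^{-1},\qquad\|\hat y_\sigma'-x'\|\le\underbrace{C\sigma^{\nu-1/2}}_{\text{extrapolation}}+\underbrace{\Lambda\epsilon\sigma^{-3/2}}_{\text{rounding}}.$$
*The choice $\sigma=\epsilon^{1/(\nu+1)}$ gives errors $O(\epsilon^{\nu/(\nu+1)})$ and $O(\mathcal E_\nu)$.*

*(ii) No algorithm improves either order on $\mathcal L_\nu$, even if it is given $A_\theta$, $b_\theta$ and all their derivatives, at every $\theta$, to within $\epsilon$.*

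The rate for values is classical, and is included to show that one nugget is optimal for both tasks. When $\nu=n$, this nugget has the order $\epsilon^{1/(n+1)}$ that Hegde et al. obtained heuristically for near-singular matrices.

### 2.4 Selecting $\sigma$

In practice $\nu$ is unknown. Let $\Gamma$ be the set of powers of two in $[2\epsilon,2^{-n}]$, and let $\hat\sigma$ be the largest $\sigma\in\Gamma$ such that
$$\|\hat y'_\sigma-\hat y'_\tau\|\le4\Lambda\epsilon\tau^{-3/2}\qquad\text{for all }\tau\in\Gamma\text{ with }\tau\le\sigma .$$
This uses at most $\log_2(1/\epsilon)$ factorisations. The choice depends on the tangent $(A',b')$, which is available in forward mode.

A reverse-mode rule for the solver never sees the tangent. It returns cotangents for $A$ and $b$, which are later paired linearly with $(A',b')$. Accordingly, call a rule *tangent-linear* if it receives $(\hat A,\hat b,\hat A',\hat b')$, each within $\epsilon$ of the truth, and its output is linear in $(\hat A',\hat b')$. Its dependence on $(\hat A,\hat b,\epsilon)$ is arbitrary. This class contains every reverse-mode rule for the solver, as well as the exact derivative of every differentiable solver. The following is proved in Appendix A.5.

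**Theorem 4 (Forward mode adapts and reverse mode cannot).** *Let $\epsilon$ be sufficiently small.*

*(i) For every $\nu\in(1/2,n]$, we have $\|\hat y'_{\hat\sigma}-x'\|\le C\mathcal E_\nu$ on $\mathcal L_\nu$.*

*(ii) Let $1/2<\nu_1<\nu_2$. If a tangent-linear rule has error at most $C_1\mathcal E_{\nu_1}$ on $\mathcal L_{\nu_1}$, then its worst-case error on $\mathcal L_{\nu_2}$ is at least*
$$c\,\mathcal E_{\nu_2}\;\epsilon^{-\left(\frac1{\nu_1+1}-\frac1{\nu_2+1}\right)},\qquad c=c(C_1,\nu_1)>0 .$$

No differentiable solver therefore has optimal derivatives at two different smoothness levels, however it chooses its nugget. For instance, the optimal errors for $\nu=1$ and $\nu=2$ have orders $\epsilon^{1/4}$ and $\epsilon^{1/2}$. A reverse-mode rule that attains the first can do no better than $\epsilon^{1/3}$ for the second.

## 3 Consequences for the `autonugget` Package

The package starts from the identity $x'=A^{-1}(b'-A'A^{-1}b)$ and replaces each inverse by an extrapolated solve. Its criterion for the nugget involves only $A$. Apart from fluctuations in a randomised eigenvalue estimate, it therefore returns
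$$v_\sigma:=g_\sigma(A)\big(b'-A'g_\sigma(A)b\big).$$
For $n\ge2$ this need not equal $y_\sigma'$, and the difference can be as large as the derivative itself (see Appendix A.6).

**Proposition 1 (Failure of the three-solve rule).** *Let $u_\theta=(\cos\theta,\sin\theta)^\top$, $A_\theta=\lambda I+u_\theta u_\theta^\top$ and $b_\theta=(1+\lambda)u_\theta$, where $0<\lambda\le1$. This family belongs to every $\mathcal L_\nu$. For $\sigma\le1$, in exact arithmetic,*
$$\|x'\|=1,\qquad\|y'_\sigma-x'\|\le C\sigma^n,\qquad\|v_\sigma\|\le C(\lambda/\sigma+\sigma^{n-1}).$$

If $n\ge2$ and $\lambda\ll\sigma\ll1$, the rule returns almost zero in place of a unit vector. It misses the motion of the solution into the numerical null space, which corresponds to a term in the Golub–Pereyra formula. The derivative test of Hegde et al. uses $A_\theta=\theta\tilde A$, whose eigenvectors are fixed, and so does not encounter this effect.

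The remedy is to differentiate each regularised solve and then extrapolate, as in Section 2.3. No additional factorisation is needed.

## 4 Assessment of Sharpness

Three scalar examples, verified in Appendix A.6, mark the limits of Theorem 1.

**Proposition 2 (Sharpness).**

*(i) The exponents in (3) and (4) cannot be increased, even for the linear systems*
$$A_\theta=\lambda+\sin^2\theta,\qquad b_\theta=\pm\tfrac12\lambda^{\nu+1},\qquad0<\lambda\le\tfrac12.\tag{6}$$

*(ii) The convex objective $f=x^4/4-x\sin\theta$ satisfies (A1) and (A2) with $\nu=1/2$, but its minimiser has Hölder exponent only $1/3$.*

*(iii) The objective $f=(x^2-1)^2/8$ satisfies (A1) and (A2), for every $\nu$, with $K=1$ and a discontinuous $x_\theta$.*

By (ii), the regularity guaranteed for convex problems jumps at the threshold: the exponent is at most $1/3$ when $\nu=1/2$, and exceeds $1$ as soon as $\nu>1/2$. By (iii), the smallness condition cannot be dropped without convexity.

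## 5 Discussion

Under a source condition, the differentiability of a minimiser is governed by the source exponent and does not depend on conditioning. For linear systems the same exponent determines the attainable accuracy of a gradient. The aims of optimal accuracy, freedom from tuning and automatic differentiation are compatible in forward mode and incompatible in reverse mode.

The source condition is a real restriction, and must hold uniformly over a neighbourhood in $\theta$. It can fail in kernel interpolation, where the weights may be very large although the predictions are stable. Extending the theory to such predictions is a natural next step. The finite precision results here concern first derivatives of linear systems, and Theorem 4 leaves open reverse-mode schemes that are given extra information about the parametrisation.

## Appendix A: Proofs

Appendix A.1 constructs the estimator. Appendices A.2–A.5 prove Theorems 1–4, and Appendix A.6 proves the propositions.

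### A.1 Preliminary Results

Throughout, $s:=\sqrt\sigma\le1$ and identity operators are omitted. "Small $\sigma$" means $\sigma\le1/C$. We use three elementary facts.

First, by polarisation, a symmetric $k$-linear map is bounded by its values on the diagonal, up to a factor depending only on $k$.

Second, if $S(t)\succeq0$ and $\|S''(t)\|\le B$ for $|t|\le s$, then expanding $S(\pm s)$ gives Glaeser's inequality
$$\pm S'(0)\preceq s^{-1}S(0)+Bs/2.\tag{7}$$

Third, if $u$ maps $[-h,h]$ smoothly into a normed space and $k<m$, then
$$h^k|u^{(k)}(0)|\le C_m\big(\sup|u|+h^m\sup|u^{(m)}|\big).\tag{8}$$
Indeed, the bracket bounds the Taylor polynomial of degree $m-1$ on $[-h,h]$, and hence its rescaled coefficients.

Let $V$ denote $\mathcal X$ with the first of the following norms. The second is the norm of its dual $V^*$:
$$|v|_{\sigma,\theta}:=s^{-1}\|(H_\theta+\sigma)^{1/2}v\|,\qquad|v|^*_{\sigma,\theta}:=s\|(H_\theta+\sigma)^{-1/2}v\|.$$
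We drop subscripts when they are clear. Note that
$$|v|^*\le\|v\|\le|v|,\qquad|v|_{2\sigma,\theta}\le|v|_{\sigma,\theta}\le\sqrt2\,|v|_{2\sigma,\theta}.$$
Hessians and their derivatives are measured as maps $V\to V^*$, so that $|S|=\sup_v|\langle v,Sv\rangle|/|v|^2$ for symmetric $S$. In particular $|H_\theta|\le\sigma$.

Lemmas 1–5 assume the hypotheses of Theorem 1. The constant $K_0$ is chosen in the proofs of Lemmas 2 and 3.

**Lemma 1 (Third derivatives).** *If $\|y-x_\theta\|\le s$, then $|D_xH(y,\theta)[u]|\le Cs|u|$. If also $f$ is convex in $x$ and $|H(y,\theta)|\le2\sigma$, then $|D_xH(y,\theta)[u]|\le Cs\|u\|$. Here $C$ depends only on $B_3$.*

*Proof.* For $\|v\|=1$, expanding $f(x_\theta\pm sv,\theta)\ge f(x_\theta,\theta)$ gives
$$|D_x^3f(x_\theta,\theta)[v,v,v]|\le3s^{-1}\langle v,H_\theta v\rangle+B_3s/4\le Cs|v|^3 .$$
Polarisation gives the first claim at $x_\theta$. Moving to $y$ changes the third derivative by at most $B_3s$. For the second claim, apply (7) to $t\mapsto H(y+tu,\theta)$ with $\|u\|=1$. ∎

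**Lemma 2 (Continuity).** *We have $\|x_{\theta'}-x_\theta\|\le C\|\theta'-\theta\|^{1/4}$. Moreover, $x_\theta$ is the minimiser of least norm.*

*Proof.* Put $e=x_{\theta'}-x_\theta$, $\delta=\|\theta'-\theta\|$ and $\phi(u)=f(x_\theta+u,\theta)-f(x_\theta,\theta)$. Since $f(x_{\theta'},\theta')\le f(x_\theta,\theta')$, we have $\phi(e)\le B_1\|e\|\delta\le2B_1\delta$. Thus $\phi(te)\le2B_1\delta$ for $t=1$, and for all $t\in(0,1]$ in the convex case.

Taylor's theorem gives
$$8\phi(u)-\phi(2u)=2\langle u,H_\theta u\rangle+O(B_3\|u\|^4).$$
Also $\phi(2te)\ge0$, because $\|x_\theta+2te\|\le3$. Taking $u=te$ and using (A2), we obtain
$$|\langle x_\theta,e\rangle|\le KB_1^{\nu-1/2}\|H_\theta^{1/2}e\|\le C'K\big(\sqrt\delta/t+t\|e\|^2\big),$$
where $C'$ depends only on $\nu,B_1,B_3$. We arrange $C'Kt\le1/4$, by the choice of $t$ in the convex case and of $K_0$ otherwise. The same bound holds for $\langle x_{\theta'},e\rangle$. Hence
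$$\|e\|^2=\langle x_{\theta'},e\rangle-\langle x_\theta,e\rangle\le C\sqrt\delta+\|e\|^2/2,$$
which is the first claim. If $x_\theta+e$ is another minimiser of $f(\cdot,\theta)$ in the unit ball, the same argument with $\delta=0$ gives $\|x_\theta+e\|^2\ge\|x_\theta\|^2+\|e\|^2/2$. ∎

**Lemma 3 (Contraction).** *There is a constant $\rho\in(0,1]$ such that, for small $\sigma$ and all $y$ in $E_{\sigma,\theta}:=\{y:|y-x_\theta|_{\sigma,\theta}\le\rho s\}$,*
$$H(y,\theta)+\sigma\succeq\tfrac12(H_\theta+\sigma),\qquad|D_y\Phi_\sigma(y,\theta)|_{V\to V}\le\tfrac12 .$$
*The map $\Phi_\sigma(\cdot,\theta)$ has a unique fixed point $y_\sigma(\theta)$ in $E_{\sigma,\theta}$, and*
$$|y_\sigma(\theta)-x_\theta|_{\sigma,\theta}\le C\sigma^\nu.\tag{9}$$
*The function $y_\sigma$ is smooth. Each of its derivatives is bounded, uniformly for $\sigma$ bounded away from zero.*

*Proof.* Until $\rho$ and $K_0$ have been chosen, $C$ is independent of $\rho$ and $K$. Lemma 1 gives $|H(y)-H_\theta|\le C\rho\sigma$, which is at most $\sigma/2$ for small $\rho$. This proves the first inequality. It also shows that $R_j:=(H(y)+\sigma_j)^{-1}$ has norm at most $2/\sigma$ from $V^*$ to $V$, and that $|F(y)|^*\le2\rho\sigma s$.

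Put $N_j=R_j(F(y)+\sigma_jy)$. Differentiating (2), and using $\sum_jc_j=1$ and the symmetry of third derivatives, gives
$$D_y\Phi_\sigma\,v=\sum_jc_jR_j\,D_xH(y)[N_j]\,v .$$
We compare $N_j$ with $q_j=\sigma_j(H_\theta+\sigma_j)^{-1}x_\theta$. By (A2) and the spectral theorem,
$$|q_j|\le CKs,\qquad\|q_j\|\le CK\sigma^{\min(\nu,1)}.$$
Furthermore,
$$N_j-q_j=R_j\big[F(y)+\sigma_j(y-x_\theta)-(H(y)-H_\theta)q_j\big],$$
so $|N_j-q_j|\le C\rho(1+K)s$. Lemma 1 now yields
$$|D_y\Phi_\sigma|_{V\to V}\le C\rho(1+K)+\begin{cases}CK&\text{in general},\\ CK\sigma^{\min(\nu,1)-1/2}&\text{in the convex case}.\end{cases}$$
This is at most $1/2$ when $\rho$ is small and, respectively, $K_0$ or $\sigma$ is small.

Next, $\Phi_\sigma(x_\theta,\theta)=x_\theta-r_\sigma(H_\theta)x_\theta$. Since $n\ge\nu+1/2$,
$$|r_\sigma(H_\theta)x_\theta|\le Ks^{-1}\sup_{\lambda\ge0}(\lambda+\sigma)^{1/2}\lambda^\nu r_\sigma(\lambda)\le CK\sigma^\nu .$$
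As $\nu>1/2$, this is below $\rho s/4$ for small $\sigma$. The contraction theorem gives a unique fixed point, which lies in the interior of $E_{\sigma,\theta}$ and satisfies (9).

The ordinary implicit function theorem extends this fixed point to a smooth local branch. By Lemma 2 the branch remains in $E_{\sigma,\theta}$ for nearby $\theta$, so it coincides with $y_\sigma$. Implicit differentiation, with (A1) and the two inequalities just proved, gives the last claim. ∎

Finally, define the increment $\psi_\sigma:=y_\sigma-y_{2\sigma}$. By (1), the function $g_\sigma-g_{2\sigma}$ equals $\sigma^n/\prod_{j=0}^n(\lambda+2^j\sigma)$ times a constant depending only on $n$. Therefore
$$g_\sigma-g_{2\sigma}=\tau_\sigma\cdot(g_{2\sigma}-g_{4\sigma}),\qquad\tau_\sigma(\lambda):=2^{-n}+(2-2^{-n})\frac{\sigma}{\lambda+\sigma}.\tag{10}$$

### A.2 Proof of Theorem 1

We first restrict $\theta$ to an arbitrary line, and so treat it as real. Call $\ell\in(0,s]$ a *flat length* at scale $\sigma$ if, for every $\theta_0$, there is an affine map $P:\mathbb R\to\mathcal X$ with
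$$\ell\|P'\|\le s,\qquad|x_\theta-P(\theta)|_{\sigma,\theta_0}\le s\quad\text{whenever }|\theta-\theta_0|\le\ell .$$
Lemma 4 shows that the estimator is uniformly smooth over a flat length. Lemma 5 shows that there are flat lengths of order $s$. Lemma 6 then gives the sharp exponent.

**Lemma 4 (Rescaling).** *Let $\sigma$ be small and let $\ell$ be a flat length at scale $\sigma$. The following hold, with constants independent of $\sigma$ and $\ell$.*

*(a) If $|\theta-\theta_0|\le\ell$, the norms $|\cdot|_{\sigma,\theta}$ and $|\cdot|_{\sigma,\theta_0}$ agree up to a factor $C$.*

*(b) For all $k\ge0$, $|\psi_\sigma^{(k)}|\le C_ks\ell^{-k}$.*

*(c) We have $\psi_\sigma=T_\sigma\psi_{2\sigma}$, for operators $T_\sigma(\theta)$ with $|T_\sigma^{(k)}|_{V\to V}\le C_k\ell^{-k}$ for all $k\ge0$.*

*Proof.* Fix $\theta_0$ and its map $P$, and use the norms at $\theta_0$. Write $\theta=\theta_0+\ell t$. On the box $|\xi|\le2$, $|t|\le1$, define
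$$Z(\xi,t)=(P(\theta)+s\xi,\ \theta),\qquad\tilde F=s^{-3}F\circ Z,$$
and regard $\tilde F$ as a map into $V^*$. The minimiser has coordinate $\xi_t=(x_\theta-P(\theta))/s$, with $|\xi_t|\le1$.

*Step 1: all derivatives of $\tilde F$ are bounded.* The linear part of $Z$ has norm $O(s)$, so (A1) bounds the derivatives of order three and higher.

We have $\partial_\xi\tilde F=\sigma^{-1}H\circ Z$. At $(\xi_0,0)$ this has norm at most one, and $\partial_\xi^2\tilde F$ is bounded there by Lemma 1. Taylor expansion therefore gives, on the whole box,
$$\partial_\xi\tilde F(\xi,t)=tS+O(1),\qquad S:=\partial_t\partial_\xi\tilde F(\xi_0,0).$$
The points $(\xi_{\pm1},\pm1)$ are minimisers, so the left side is positive semidefinite at both. As $S$ is symmetric, this forces $|S|\le C$. Thus $\partial_\xi\tilde F$ is bounded on the box.

Since $\tilde F(\xi_t,t)=0$ for every $t$, the function $\tilde F$ is bounded too. Its quadratic Taylor polynomial at the origin is then bounded on the box, and so has bounded coefficients. This bounds the remaining derivatives of orders one and two.

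The bound on $\partial_\xi\tilde F(\xi_t,t)$ says that $H_\theta\preceq C(H_{\theta_0}+\sigma)$. Exchanging $\theta$ and $\theta_0$ proves (a).

*Step 2: the fixed points.* Let
$$Y(\xi,t)=P(\theta)/s+\xi=x_\theta/s+\xi-\xi_t .$$
By (A2), $|x_\theta|^*_{\sigma,\theta}\le Cs$. So $Y$ is bounded in $V^*$ by (a), and since $Y$ is affine its derivative is bounded as well. For $a\in\{1,2,4\}$, equation (2) becomes
$$\Psi_a:=\frac{\Phi_{a\sigma}\circ Z-P}{s}=\xi-\sum_jc_j\big(\partial_\xi\tilde F+2^ja\big)^{-1}\big(\tilde F+2^jaY\big).$$

By (9), the convex hull of $y_\sigma(\theta)$, $y_{2\sigma}(\theta)$ and $y_{4\sigma}(\theta)$ lies within $C\sigma^\nu=o(s)$ of $x_\theta$. For small $\sigma$ it therefore lies in the box and in all three sets $E_{a\sigma,\theta}$. On this hull, Lemma 3 and (a) bound the displayed inverses from $V^*$ to $V$. Hence all derivatives of $\Psi_a$ are bounded there. The same two results bound $(I-\partial_\xi\Psi_a)^{-1}$, since $\partial_\xi\Psi_a=D_y\Phi_{a\sigma}$.

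The function $t\mapsto(y_{a\sigma}(\theta)-P(\theta))/s$ solves $\xi=\Psi_a(\xi,t)$. By implicit differentiation, all its derivatives are bounded. Subtracting the cases $a=1$ and $a=2$ proves (b).

*Step 3: the recursion.* Let $J_1$ be the average of $D_y\Phi_\sigma$ over the segment $[y_\sigma,y_{2\sigma}]$, and $J_2$ the average of $D_y\Phi_{4\sigma}$ over $[y_{2\sigma},y_{4\sigma}]$. The fixed point equations give
$$(I-J_1)\psi_\sigma=(\Phi_\sigma-\Phi_{2\sigma})(y_{2\sigma}),\qquad(I-J_2)\psi_{2\sigma}=(\Phi_{2\sigma}-\Phi_{4\sigma})(y_{2\sigma}).$$
By (2) and (10), it follows that $\psi_\sigma=T_\sigma\psi_{2\sigma}$ with
$$T_\sigma=(I-J_1)^{-1}\,\tau_\sigma\big(H(y_{2\sigma},\theta)\big)\,(I-J_2).$$
The operator $J_1$ has norm at most $1/2$ for $|\cdot|_{\sigma,\theta}$, and the middle factor equals $2^{-n}+(2-2^{-n})(\partial_\xi\tilde F+1)^{-1}$. By Step 2, each factor has bounded derivatives of all orders in $t$. This proves (c). ∎

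**Lemma 5 (Flatness).** *There is a constant $\rho_1>0$ such that $\rho_1s$ is a flat length at every small scale $\sigma$.*

*Proof.* By Lemma 3, the quantity
$$L_\sigma:=\sup_\theta\max\Big\{1,\ \|y_\sigma'\|,\ \|(H_\theta+\sigma)^{1/2}y_\sigma''\|^{1/2}\Big\}$$
is finite. Let $P_{\theta_0}$ be the tangent line to $y_\sigma$ at $\theta_0$, and put
$$\omega(\ell):=\sup_{\theta_0}\ \sup_{|\theta-\theta_0|\le\ell}|x_\theta-P_{\theta_0}(\theta)|_{\sigma,\theta_0}.$$
For fixed $\sigma$, this function is continuous by Lemma 2, and $\omega(0)\le C\sigma^\nu$.

Suppose that $0<\ell\le s/L_\sigma$ and $\omega(\ell)\le s$. Then $\ell$ is flat, so Lemma 4(a), (9) and Taylor's theorem give
$$\omega(\ell)\le C\sigma^\nu+C\ell^2L_\sigma^2/s .$$
The right side is at most $s/2$ if $\sigma$ is small and $\ell\le\rho_2s/L_\sigma$, for a suitable constant $\rho_2\in(0,1]$. By continuity, $\omega$ cannot reach $s$ in this range. Thus $\ell=\rho_2s/L_\sigma$ is flat, and it remains to bound $L_\sigma$.

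Let $\eta=s^{(2\nu-1)/3}$. By (9) we have $|\psi_\sigma|\le Cs\eta^3$, and by Lemma 4(b) we have $|\psi_\sigma'''|\le Cs\ell^{-3}$. Apply (8) with $m=3$ and $h=\eta\ell$, using Lemma 4(a) to freeze the norm. This gives
$$\|\psi_\sigma'\|\le C\eta^2L_\sigma,\qquad\|(H_\theta+\sigma)^{1/2}\psi_\sigma''\|=s|\psi_\sigma''|\le C\eta L_\sigma^2 .$$
Since $y_\sigma=y_{2\sigma}+\psi_\sigma$ and $H_\theta+\sigma\preceq H_\theta+2\sigma$, we conclude that
$$L_\sigma\le L_{2\sigma}+C\eta^{1/2}L_\sigma .$$
For small $\sigma$ this reads $L_\sigma\le(1-C\eta^{1/2})^{-1}L_{2\sigma}$. Because $\nu>1/2$, the numbers $\eta^{1/2}$ decay geometrically as $\sigma$ is halved, so the product of these factors converges. Lemma 3 bounds $L_\sigma$ at the initial scales, and hence $L_\sigma\le C$. ∎

**Lemma 6 (Derivatives of the increments).** *Let $\nu\ge0$, and let $|\cdot|$ denote either the norms $|\cdot|_{\sigma,\theta}$ or the norm $\|\cdot\|$. Suppose that, for $\sigma\le\bar\sigma$, these norms are uniformly equivalent on intervals of radius $\rho_1s$, and*
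$$|\psi_\sigma|\le Cs^{2\nu},\qquad\psi_\sigma=T_\sigma\psi_{2\sigma},\qquad|T_\sigma^{(k)}|\le C_ks^{-k}\quad(k\ge0).$$
*Suppose also that each derivative of $\psi_\sigma$ is bounded for $\sigma\in[\bar\sigma/2,\bar\sigma]$. Then $|\psi_\sigma^{(k)}|\le C_k's^{2\nu-k}$ for all $k$ and all $\sigma\le\bar\sigma$.*

*Proof.* Put $U_k(\sigma)=s^{k-2\nu}\sup_\theta|\psi_\sigma^{(k)}|$. For $\sigma\le\bar\sigma/2$, Leibniz's rule gives
$$U_m(\sigma)\le\sqrt2\,C_0\,2^{\nu-m/2}\,U_m(2\sigma)+C\sum_{k<m}U_k(2\sigma).$$
Take any $m$ so large that the first coefficient is at most $1/4$. For $\eta\le\rho_1$ and $k<m$, inequality (8) with $h=\eta s$ gives
$$U_k\le C(\eta^{-k}+\eta^{m-k}U_m).$$
Choosing $\eta$ small in terms of $m$, we obtain $U_m(\sigma)\le\frac12U_m(2\sigma)+C$. So $U_m$ is bounded, and then so is $U_k$ for every $k<m$. ∎

*Proof of Theorem 1.* Lemmas 3–5 verify the hypotheses of Lemma 6 along every line, with the same constants. By polarisation,
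$$\sup_\theta\|D^k\psi_\sigma\|\le C_ks^{2\nu-k}\qquad(k\ge0).\tag{11}$$
By (9), $x=y_\sigma+\sum_{i\ge1}\psi_{2^{-i}\sigma}$. For $k<2\nu$, (11) allows this series to be differentiated $k$ times, and summing the bounds gives (4).

For (3), write $2\nu=k+\alpha$ with $\alpha\in(0,1]$, and use the same series starting from a fixed small scale. The leading term has bounded derivatives by Lemma 3. By (11), the second difference of $D^k\psi_\sigma$ with step $t$ is at most $C\min(s^\alpha,\|t\|^2s^{\alpha-2})$. Summing over dyadic $\sigma$ gives $C\|t\|^\alpha$. ∎

### A.3 Proof of Theorem 2

Here $x-y_\sigma=r_\sigma(A)x$. For $0\le\nu\le n$ we have $\lambda^\nu r_\sigma(\lambda)\le C\sigma^\nu$, so $\|x-y_\sigma\|$ and $\|\psi_\sigma\|$ are $O(\sigma^\nu)$. By (10), $\psi_\sigma=\tau_\sigma(A)\psi_{2\sigma}$.

Restrict $\theta$ to a line and put $M=A+\sigma$. Then
$$\|M^{-1/2}A^{(i)}M^{-1/2}\|\le C_is^{-i}\qquad(i\ge1).\tag{12}$$
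For $i=1$ this follows from (7), and for $i\ge2$ from $\|M^{-1}\|\le s^{-2}$. The $k$th derivative of $M^{-1}$ is a linear combination of products $M^{-1}A^{(i_1)}M^{-1}\cdots A^{(i_q)}M^{-1}$ with $i_1+\dots+i_q=k$. Hence the $k$th derivative of $\tau_\sigma(A)$ is $O(s^{-k})$. Lemma 6, in the norm $\|\cdot\|$ and with $\bar\sigma=1$, gives (11). The proof finishes as before. ∎

The derivation of (11) also applies with $\nu=0$ and $n=1$, where it uses only $\|x_\theta\|\le1$. Summing over the scales above $\sigma$ then gives
$$\|z_\sigma'\|\le C/s,\tag{13}$$
with the same absolute constant on every class $\mathcal L_\nu$.

### A.4 Proof of Theorem 3

(i) Take one nugget $\sigma\in[2\epsilon,1]$, and let $\delta_1,\delta_2$ be the two residual vectors in (5). As $\|z_\sigma\|\le1$, we have $\|\hat z_\sigma\|\le1+\frac12(1+\|\hat z_\sigma\|)$. Thus $\|\hat z_\sigma\|\le3$, $\|\delta_1\|\le4\epsilon$ and $\|\hat z_\sigma-z_\sigma\|\le4\epsilon/\sigma$. Next,
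$$\hat z_\sigma'-z_\sigma'=M^{-1}\delta_2-M^{-1}A'M^{-1}\delta_1 .$$
By (12), the last term is $O(\epsilon\sigma^{-3/2})$. By (13),
$$\|M^{-1}\delta_2\|\le\frac\epsilon\sigma\Big(4+\frac Cs\Big)+\frac12\|\hat z_\sigma'-z_\sigma'\|.$$
So $\|\hat z_\sigma'-z_\sigma'\|\le C\epsilon\sigma^{-3/2}$, with an absolute constant. Summing with the weights $c_j$ and applying Theorem 2 proves (i).

(ii) Every example below is a trigonometric polynomial of degree at most three and norm at most three. Bernstein's inequality therefore gives the derivative bounds in $\mathcal L_\nu$. One may also append the uncoupled equation $1\cdot x=1/2$, so that the absolute errors in $A$ and $b$ are comparable to relative errors.

Take (6) with $\lambda=\epsilon^{1/(\nu+1)}$. For both signs, $|x_\theta|$ and $|A_\theta^{-\nu}x_\theta|$ are at most $1/2$, so both families belong to $\mathcal L_\nu$. Both are within $\epsilon$ of the data $(A_\theta,0)$, together with all derivatives. Their solutions at $\theta=0$ are $\pm\lambda^\nu/2$. Where $\sin\theta=\sqrt\lambda$, their derivatives are $\mp\frac14\lambda^{\nu-1/2}\cos\theta$. An algorithm given the common data must err by at least half of each difference on one of the two families. ∎

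### A.5 Proof of Theorem 4

(i) With $C$ as in Theorem 3(i), let $\sigma_*$ be the largest element of $\Gamma$ such that $C\sigma_*^{\nu+1}\le\Lambda\epsilon$. For small $\epsilon$ it exists and has order $\epsilon^{1/(\nu+1)}$. Every $\tau\le\sigma_*$ in $\Gamma$ satisfies $\|\hat y'_\tau-x'\|\le2\Lambda\epsilon\tau^{-3/2}$. Hence $\sigma_*$ passes the test, and $\hat\sigma\ge\sigma_*$. It follows that
$$\|\hat y'_{\hat\sigma}-x'\|\le\|\hat y'_{\hat\sigma}-\hat y'_{\sigma_*}\|+\|\hat y'_{\sigma_*}-x'\|\le6\Lambda\epsilon\sigma_*^{-3/2}=O(\mathcal E_\nu).$$

(ii) Define $\lambda$ and $\mu$ by
$$\lambda^{\nu_1-1/2}=4C_1\mathcal E_{\nu_1},\qquad\mu^{\nu_2+1}=\epsilon .$$
For small $\epsilon$ we have $2\lambda\le\mu\le1/4$. Let $\mathbf e=(1,0)^\top$ and $u_\theta=(\sin\theta,\sqrt\mu)^\top$, and consider two pairs of families:
$$\begin{aligned}\text{(I)}\quad&A_\theta=\operatorname{diag}(\lambda+\sin^2\theta,\ \lambda+\mu),&&b_\theta=\pm\tfrac12\lambda^{\nu_1+1/2}\sin\theta\;\mathbf e,\\ \text{(II)}\quad&A_\theta=\lambda I+u_\theta u_\theta^\top,&&b_\theta=\pm\tfrac12\mu^{\nu_2-1/2}(\lambda+\|u_\theta\|^2)\,u_\theta .\end{aligned}$$
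Pair (I) lies in $\mathcal L_{\nu_1}$, because $\lambda^{\nu_1+1/2}|\sin\theta|\le(\lambda+\sin^2\theta)^{\nu_1+1}$ and $\|x_\theta\|\le\lambda^{\nu_1}/4$. In pair (II), the solution $x_\theta=\pm\frac12\mu^{\nu_2-1/2}u_\theta$ is an eigenvector with eigenvalue $\lambda+\|u_\theta\|^2$. Since $\mu\le\|u_\theta\|^2\le5/4$, this pair lies in $\mathcal L_{\nu_2}$.

At $\theta=0$, all four families have $A=\operatorname{diag}(\lambda,\lambda+\mu)$ and $\|b\|\le\epsilon$. Give the rule this matrix, the vector $\hat b=0$, and the exact tangents. Let $\beta$ be the first coordinate of its response to the tangent $(0,\mathbf e)$.

Within each pair, $A'$ is the same for both signs. Its contribution therefore cancels when we take half the difference of the two errors. The worst-case errors on the two pairs are thus at least
$$\tfrac12\lambda^{\nu_1-1/2}\,|1-\lambda\beta|\qquad\text{and}\qquad\tfrac12\mu^{\nu_2-1/2}\,|1-(\lambda+\mu)\beta| .$$
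By hypothesis the first is at most $\frac14\lambda^{\nu_1-1/2}$, so $\lambda\beta\ge1/2$. Then
$$(\lambda+\mu)\beta-1\ge\frac{\mu}{2\lambda}-\frac12\ge\frac{\mu}{4\lambda}.$$
The second error is therefore at least $\frac18\mathcal E_{\nu_2}\,\mu/\lambda$, which is the stated bound. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The solution $x_\theta=u_\theta$ is an eigenvector with eigenvalue $1+\lambda$, so the family belongs to every $\mathcal L_\nu$. We have
$$y_\sigma=(1-r_\sigma(1+\lambda))\,u_\theta,\qquad r_\sigma(1+\lambda)\le C\sigma^n,$$
which gives the bound on $y_\sigma'-x'$. Since $A'u=u'$ and $Au'=\lambda u'$,
$$v_\sigma=g_\sigma(\lambda)\big(\lambda+r_\sigma(1+\lambda)\big)u'.$$
Finally, (1) gives $0\le g_\sigma(\lambda)\le\sum_j\sigma_j^{-1}\le2/\sigma$. ∎

*Proof of Proposition 2.* (i) In (6), put $\theta=\sqrt\lambda\,t$ and $\sigma=\lambda$. As $\lambda\to0$,
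$$2\lambda^{-\nu}x_\theta\to\pm\frac1{1+t^2},\qquad2\lambda^{-\nu}(x_\theta-y_\sigma)\to\pm\frac{r_1(1+t^2)}{1+t^2},$$
locally uniformly in $t$ with all derivatives. Neither limit is a polynomial. Hence $\|x\|_{\mathcal C^\gamma}\ge c\lambda^{\nu-\gamma/2}$, which is unbounded for $\gamma>2\nu$. Likewise $\sup_\theta|D^k(x-y_\sigma)|\ge c\sigma^{\nu-k/2}$.

(ii) Here $x_\theta=(\sin\theta)^{1/3}$ and $H_\theta=3x_\theta^2$, so $x_\theta=H_\theta^{1/2}w_\theta$ with $|w_\theta|\le3^{-1/2}$.

(iii) The minimisers are $\pm1$, and the Hessian equals one at both. Any choice of signs, as a function of $\theta$, satisfies (A2). ∎
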